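# When Soft Realizability Forces Bellman Completeness: Rigidity and Width of the Temperature Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature annealing allows soft fitted $Q$-iteration to replace Bellman completeness by a condition that looks much milder: the fitted class should approximate the soft-optimal $Q$-functions along a path of temperatures. We ask how much milder this condition is. Exact representation of the path turns out to be a completeness assumption. In any finite Markov decision process (MDP), every polynomial that vanishes on the path vanishes on its affine hull. If the optimal action gaps are positive and distinct, it follows that realizability implies local Bellman completeness at all but finitely many temperatures, for every semialgebraic class, including ReLU networks. For a linear class, it implies a linear MDP. Without any gap condition, and for all but finitely many discount factors, the hull is the smallest affine space closed under soft policy iteration. The proofs use the Ax–Schanuel theorem. Approximate representation, in contrast, is cheap. In every MDP, $O(HL\log^2(HL/\varepsilon))$ features approximate the entire path to accuracy $\varepsilon$, where $H$ is the effective horizon and $e^{-L}$ is the smallest reference probability. We prove a matching lower bound over a wide range of accuracies.

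## 1 Introduction

Guarantees for fitted $Q$-iteration (FQI) rest on two kinds of approximation assumptions. Realizability asks the fitted class to contain the optimal $Q$-function. Bellman completeness asks it to contain the Bellman image of each of its members (Munos and Szepesvári, 2008). The distinction matters, because realizability alone does not permit sample-efficient learning, either with a simulator or with well-covered offline data (Weisz et al., 2021; Foster et al., 2022).

Van der Laan and Kallus (2025) introduce an assumption between these two. They regularize the control problem at temperature $\tau$ and show that occupancy reweighting makes soft FQI contract near the soft-optimal function $Q_\tau^\star$. Gradual cooling then gives global convergence, provided the class has a small *path approximation error* $\varepsilon_{\rm path}$ at the visited temperatures. Like realizability, this condition concerns only optimal value functions and is preserved when the class is enlarged.

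What does it take to represent the temperature path? The path is a single curve, so one might expect a nonlinear class with a few parameters to contain it, with no consequence for functions off the curve.

We show that this expectation fails for exact representation. In inverse temperature, the soft Bellman equation consists of linear equations in the values and polynomial equations in their exponentials. The Ax–Schanuel theorem limits how many equations of these two kinds a curve can satisfy, and the Bellman equation already reaches the limit. A class described by polynomial inequalities therefore cannot follow the curve without containing an open piece of its affine hull. We then show that the hull is closed under dynamic programming.

The picture changes once a small error is allowed. The path extends holomorphically to complex temperatures, and so lies very close to a low-dimensional space. Under distinct gaps, the advantage of the path condition over completeness on a long schedule thus comes from its tolerance of positive error.

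**Contributions.**

1. **Rigidity of the path.** At all but finitely many temperatures, a semialgebraic class that contains $Q_\tau^\star$ contains a neighborhood of it in the affine hull of the path. For $d$ linear features, $d+1$ temperatures of a generic geometric schedule suffice (Theorem 1).

2. **Realizability implies completeness.** Under distinct positive action gaps, the hull contains every Bellman image (Theorem 2).

3. **Closure without a gap condition.** For all but finitely many discount factors, the hull is closed under soft and hard policy iteration (Theorem 3). Examples show that neither the gap condition in Theorem 2 nor the exceptional discount factors in Theorem 3 can be removed.

4. **The width of the path.** We determine, up to constants, the worst-case number of features needed to approximate the path. It is linear in the horizon and quadratic in $\log(1/\varepsilon)$ (Theorem 4).

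### 1.1 Related Work

**Relations among approximation assumptions.** Jin et al. (2020) show that closure of a linear class under the Bellman operators of all policies essentially forces a linear MDP. Weisz et al. (2023) show that linear realizability of the values of all policies gives a linear MDP after certain states are skipped. Karimi and Tan (2025) assume realizability for a family of greedy or softmax policies. These results start from an assumption about many operators or suboptimal policies. We derive closure from optimal value functions alone, and we allow nonlinear classes.

**What value functions determine.** Letcher et al. (2026) recover the transition kernel from the $Q$-functions of $|\mathcal S|$ generic rewards. They also show that varying the policy and the discount for one reward can fail to identify it. Our proof of Theorem 2 shows that varying the temperature for one reward succeeds under distinct gaps. Dabney et al. (2021) propose fitting features to the values met during policy improvement. Theorem 4 bounds the size of the analogous representation for annealing.

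**Geometry of entropic regularization.** Müller and Cayci (2024) identify the soft-optimal policies with a gradient flow and prove exponential, gap-dependent rates as $\tau\downarrow0$. We use a statewise version of such a rate. Sturmfels et al. (2022) show that the entropic path of a linear program with integer data is an algebraic curve in the primal variables. Theorem 1 concerns values, which are dual variables, and finds the opposite behavior.

**Tools.** We use the theorems of Ax (1971) and Wilkie (1996). Comparing rational and real spans in the presence of a generic multiplier is in the spirit of Bays et al. (2010). Deriving width bounds from holomorphy is standard (Cohen and DeVore, 2016). The sharp horizon dependence comes from adapting the martingale fixed-point argument of Tevzadze (2008).

## 2 Preliminaries

### 2.1 Soft Control and the Temperature Path

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Let $\gamma\in(0,1)$, and let the mean reward satisfy $\|r\|_\infty\le1$. We treat the transition kernel as a matrix $P:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S\times\mathcal A}$. Its rows may sum to less than one, with the missing mass representing termination. A policy acts by $(\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$. Fix a positive reference policy $\pi_{\rm ref}$, and set
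$$
H:=\frac1{1-\gamma},\qquad L:=\max_{s,a}\log\frac1{\pi_{\rm ref}(a\mid s)}\ge\log 2,\qquad \Lambda(f):=\log(\pi_{\rm ref}e^f).
$$
For $\tau>0$, the soft value, Bellman operator and policy are
$$
V_{\tau,Q}:=\tau\Lambda(Q/\tau),\qquad \mathcal T_\tau Q:=r+\gamma PV_{\tau,Q},\qquad \pi_{\tau,Q}(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{Q(s,a)/\tau}.
$$
At $\tau=0$ we take limits, so $V_{0,Q}=\max_aQ(\cdot,a)$ and $\pi_{0,Q}$ is greedy. Let $Q_\tau^\star$ be the fixed point of $\mathcal T_\tau$, and let $V_\tau^\star:=V_{\tau,Q_\tau^\star}$. Since $V_{0,Q}-\tau L\le V_{\tau,Q}\le V_{0,Q}$,
$$
Q_0^\star-HL\tau\le Q_\tau^\star\le Q_0^\star. \tag{1}
$$
The regularized value $Q_\tau^\pi$ of a policy solves $Q=r+\gamma P(\pi Q-\tau\,\mathrm{KL}_\pi)$, where $\mathrm{KL}_\pi(s):=\mathrm{KL}(\pi(\cdot\mid s)\,\|\,\pi_{\rm ref}(\cdot\mid s))$.

We compare two affine spaces, the *path hull* and the *Bellman range*:
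$$
\mathcal H:=\operatorname{aff}\{Q_\tau^\star:\tau>0\},\qquad \mathcal B:=r+P\,\mathbb R^{\mathcal S}.
$$
Every Bellman image lies in $\mathcal B$, so $\mathcal H\subseteq\mathcal B$. A linear class contains $\mathcal B$ exactly when the reward and the transition kernel are linear in its features. Up to normalization, this is the definition of a linear MDP.

### 2.2 Fitted Classes

We impose one condition on the fitted class $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$.

**C1) Semialgebraic class.** Membership in $\mathcal F$ is determined by the signs of finitely many polynomials.

Condition C1 covers linear classes, with or without Euclidean or polyhedral constraints. By the Tarski–Seidenberg theorem, it also covers low-rank factorizations and networks of fixed architecture with ReLU or other piecewise polynomial activations. Such a class with $p$ parameters has dimension at most $p$ (Bochnak et al., 1998, Chapter 2). Convexity is not required.

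## 3 Exact Realizability

### 3.1 Rigidity of the Path

Our first result makes no assumption on the finite MDP.

**Theorem 1 (Rigidity of the temperature path).**

*(i) A polynomial that vanishes at $Q_\tau^\star$ for infinitely many $\tau>0$ vanishes on $\mathcal H$.*

*(ii) Under Condition C1, there is a finite set $E\subset(0,\infty)$ such that, if $\tau\notin E$ and $Q_\tau^\star\in\mathcal F$, then $\mathcal F$ contains a neighborhood of $Q_\tau^\star$ in $\mathcal H$.*

*(iii) Fix $c\in(0,1)$ and let $\tau_j=\tau_0c^j$. For all but finitely many $\tau_0$ and every $J$, each linear space of dimension at most $J$ that contains $Q_{\tau_0}^\star,\dots,Q_{\tau_J}^\star$ contains $\mathcal H$.*

Part (ii) says that nonlinearity saves no parameters. A network that represents $Q_\tau^\star$ at infinitely many temperatures needs at least $\dim\mathcal H$ weights, even if the weights are chosen afresh at each temperature. The set $E$ depends on the class, since a class can be built to contain finitely many prescribed functions.

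In part (iii), the features may be chosen after the schedule. The count is sharp, because $J+1$ features can always fit $J+1$ temperatures. The finite-state experiments of van der Laan and Kallus (2025) use this freedom: they place the four scheduled $Q$-functions in the feature span.

### 3.2 Bellman Completeness under Distinct Gaps

Let $G(s)$ be the difference between the largest and second-largest entries of $Q_0^\star(s,\cdot)$.

**C2) Distinct gaps.** The numbers $G(s)$, $s\in\mathcal S$, are positive and pairwise distinct.

No quantitative separation is needed. For every kernel, including a low-rank one, Condition C2 holds for almost every reward. Indeed, the $Q$-functions that violate it form a null set, and $r=Q_0^\star-\gamma PV_0^\star$ is a Lipschitz function of $Q_0^\star$.

**Theorem 2 (Realizability implies completeness).** *If $G$ takes $m$ distinct positive values, then $\dim\mathcal B-\dim\mathcal H\le|\mathcal S|-m$. In particular, $\mathcal H=\mathcal B$ under Condition C2.*

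*Under Conditions C1 and C2, the following holds for all but finitely many $\tau>0$. If $Q_\tau^\star\in\mathcal F$, then there is $\delta>0$ such that*
$$
\mathcal T_\tau Q\in\mathcal F\qquad\text{whenever }\|Q-Q_\tau^\star\|_\infty\le\delta .
$$
*If $\mathcal F$ is moreover a linear space, then the MDP is linear in its features, and $\mathcal T_\sigma Q\in\mathcal F$ for every $Q$ and every $\sigma\ge0$.*

Suppose the offline distribution has full support. At the temperatures covered by Theorem 2, projection onto $\mathcal F$ is then inactive near $Q_\tau^\star$, so unweighted population FQI converges locally at rate $\gamma$. For a linear class it converges globally, with neither reweighting nor annealing. By Theorem 1(iii), this is the situation whenever Condition C2 holds and $\varepsilon_{\rm path}=0$ on a generic schedule with more temperatures than features.

The theorem also constrains the environment. Under Condition C2, a ReLU network with $p$ weights can be realizable at infinitely many temperatures only if $\operatorname{rank}P\le p$.

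### 3.3 Closure under Policy Iteration without a Gap Condition

Symmetries, and states at which the action is irrelevant, violate Condition C2. The hull can then be much smaller than $\mathcal B$, but it still has a closure property.

**Theorem 3 (The hull is closed under policy iteration).** *Fix $P$, $r$ and $\pi_{\rm ref}$. For all but finitely many $\gamma\in(0,1)$,*
$$
Q_\sigma^{\pi_{\tau,Q}}\in\mathcal H\qquad\text{for all }Q\in\operatorname{span}\mathcal H\text{ and all }\sigma,\tau\ge0 .
$$
*For these $\gamma$, the hull $\mathcal H$ is the smallest nonempty affine space that is invariant under the soft policy iteration maps $Q\mapsto Q_\tau^{\pi_{\tau,Q}}$, $\tau>0$.*

A linear class that contains the path must therefore contain the values of a whole family of policies, which may be far from optimal at every temperature. In particular, start hard or soft policy iteration from $\pi_{\rm ref}=\pi_{\tau,0}$. Every value function it encounters is then realizable. The closure holds on $\mathcal H$, and need not extend to additional features in $\mathcal F$.

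## 4 Approximate Realizability

We now allow positive path error. Let $d_{\rm path}(\varepsilon)$ be the least dimension of a linear space $\mathcal F$ such that
$$
\inf_{f\in\mathcal F}\|f-Q_\tau^\star\|_\infty\le\varepsilon\qquad\text{for every }\tau>0 .
$$
Such a space has $\varepsilon_{\rm path}\le\varepsilon$ for every schedule.

**Theorem 4 (Width of the temperature path).** *There are universal positive constants $c,C,\kappa_0$ with the following properties.*

*(i) Every MDP, including one with a standard Borel state space, satisfies*
$$
d_{\rm path}(\varepsilon)\le C\,HL\log^2(HL/\varepsilon),\qquad 0<\varepsilon\le1/2 .
$$

*(ii) Let $\gamma\ge0.9$, $L\ge\log2$ and $\kappa:=\gamma HL\ge\kappa_0$. For each $\varepsilon\in[e^{-\kappa/8},\kappa^{-8}]$, some finite two-action MDP with these parameters satisfies*
$$
d_{\rm path}(\varepsilon)\ge c\,HL\log^2(HL/\varepsilon).
$$

Under Condition C2, exact representation needs at least $\operatorname{rank}P$ features. At any positive accuracy, the number needed is bounded independently of the state space.

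For comparison, let $d_{\rm Bell}(\varepsilon)$ be the least dimension of a linear space $\mathcal F$ such that $\mathcal T_0f$ is within $\varepsilon$ of $\mathcal F$, in supremum norm, for all $f\in\mathcal F$ with $\|f\|_\infty\le1$. A standard approximate-rank argument shows that Theorem 2 has no dimension-free approximate version.

**Proposition 5 (Approximate completeness is more expensive).** *There is a universal $c>0$ such that, for every $\gamma\ge1/2$ and all sufficiently small $\varepsilon$, some two-action MDP with uniform reference satisfies Condition C2 and has $d_{\rm Bell}(\varepsilon)\ge\exp(c\,\varepsilon^{-1/4})$.*

At a fixed discount factor, the same MDP has $d_{\rm path}(\varepsilon)=O(\log^2(1/\varepsilon))$.

## 5 Two Finite-State Examples

Both examples have actions $\{0,1\}$. Unless stated otherwise, rewards are zero and the reference is uniform.

**Ties can prevent Bellman completeness.** Both actions lead from $s_2$ to $s_1$, and from $s_1$ to $s_0$. At $s_0$, action $a$ earns $a$ and terminates. The hull is the line
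$$
Q(s_0,a)=a,\qquad Q(s_1,\cdot)=t,\qquad Q(s_2,\cdot)=\gamma t,\qquad t\in\mathbb R .
$$
For $Q$ on this line, $\mathcal T_\tau Q$ equals $Q_\tau^\star$ at $s_1$ and equals $\gamma t$ at $s_2$. It therefore leaves $\operatorname{span}\mathcal H$ unless $Q=Q_\tau^\star$. Thus Condition C2 cannot be dropped from Theorem 2, for any $\gamma$.

**Every $\gamma_0\in[1/2,1)$ is exceptional for some MDP.** Take four states:

- State $o$ is absorbing, and action $a$ earns $a$ there.
- At $s$, action $0$ terminates. Action $1$ moves to $o$ with probability $(1-\gamma_0)/\gamma_0$ and otherwise terminates.
- At $s'$, action $a$ earns $a$ and terminates, and $\pi_{\rm ref}(1\mid s')=1/4$.
- At $s_0$, the two actions lead to $s$ and $s'$, respectively.

When $\gamma=\gamma_0$, we have $Q_\tau^\star(s,1)=\tau\log\{(1+e^{1/\tau})/2\}$, and hence
$$
V_\tau^\star(s)=V_\tau^\star(s')=\tau\log\{(3+e^{1/\tau})/4\}.
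$$
So every $Q\in\mathcal H$ has $Q(s_0,0)=Q(s_0,1)$. The coordinate $Q(s,1)$ varies along the path, so some $Q\in\mathcal H$ has $Q(s,1)<0$. Its greedy policy earns $0$ from $s$ and $1$ from $s'$. The unregularized value of this policy is therefore outside $\mathcal H$.

## 6 Discussion

The strength of the path condition depends on whether it is exact. Exact realizability along the path brings back a closure assumption: Bellman completeness under distinct gaps, and closure under policy iteration for all but finitely many discount factors. Approximate realizability needs only $\widetilde O(HL)$ features in every MDP. The allowance for intermediate misspecification in the annealing theorem of van der Laan and Kallus (2025) is therefore an essential part of that result.

The results have three limitations. The exact theorems concern finite state spaces. They rely on the exponential, both in the regularizer and through its absence from the class: with a quadratic regularizer the path is itself semialgebraic, and Condition C1 does not cover sigmoid networks. Finally, the features in Theorem 4 depend on the MDP, and we do not address learning them from data.

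---

Appendix A proves Theorems 1 and 2. Appendix B proves Theorem 3. Appendix C, which proves Theorem 4 and Proposition 5, uses no transcendence theory.

## A Rigidity: Algebraic Independence and Proofs

We use two external results. Write $\operatorname{td}(\cdot)$ for the transcendence degree over $\mathbb R$ of the field generated by the listed power series.

**Ax–Schanuel theorem** (Ax, 1971, Theorem 3). *If $N\ge1$ and $y_1,\dots,y_N\in\mathbb R[[\beta]]$ have zero constant term and are linearly independent over $\mathbb Q$, then $\operatorname{td}(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+1$.*

**O-minimality** (Wilkie, 1996). *A subset of $\mathbb R$ defined by a first-order formula in $+,\times,<,\exp$ and real constants is a finite union of points and intervals.*

In particular, a definable analytic function on $(0,\infty)$ that is not identically zero has finitely many zeros.

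If $r=0$, then $\mathcal H=\{0\}$ and Theorems 1–3 are immediate. We assume $r\ne0$ in Appendices A and B.

### A.1 Coordinates on the Hull

For $\beta\in\mathbb R$, let $(x_\beta,v_\beta)$ be the solution of
$$
x=\beta r+\gamma Pv,\qquad v=\Lambda(x). \tag{S1}
$$
It exists and is unique by contraction. We have $x_0=0$, $v_0=0$, and $x_\beta=\beta Q_{1/\beta}^\star$ for $\beta>0$. The Jacobian $I-\gamma P\pi_{1,x}$ is invertible, so the solution is analytic on $\mathbb R$. We identify analytic functions with their Taylor series at zero.

Define
$$
\Psi(f):=\Lambda(f)-\pi_{\rm ref}f,\qquad q:=(I-\gamma P\pi_{\rm ref})^{-1}r,\qquad K:=\gamma(I-\gamma P\pi_{\rm ref})^{-1}P,
$$
and let $w_\beta:=\Psi(x_\beta)$. Then (S1) becomes
$$
x_\beta=\beta q+Kw_\beta. \tag{S2}
$$
Let $\mathcal N:=\operatorname{span}\{w_\beta:\beta>0\}$. By analyticity, this is also the span of the Taylor coefficients of $w$. Fix a basis $e_1,\dots,e_k$ of $\mathcal N$, and write $w_\beta=\sum_i\omega_i(\beta)e_i$.

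**Lemma S1 (Affine coordinates).** *The functions $\beta,\omega_1,\dots,\omega_k$ are linearly independent, and $\mathcal H=q+K\mathcal N$.*

*Proof.* The $\omega_i$ are independent because the $w_\beta$ span $\mathcal N$. The map $\Psi$ and its derivative vanish at zero, so $\omega_i=O(\beta^2)$. This gives the first claim. It follows that the vectors $\omega(\beta)/\beta$ affinely span $\mathbb R^k$. Dividing (S2) by $\beta$ gives the second claim. ∎

### A.2 Algebraic Independence

The coordinates of $x$ and $v$ generate a finitely generated, torsion-free additive group of power series. Let $y=(y_1,\dots,y_N)$ be a basis of this group. Then $N\ge1$, the $y_i$ are independent over $\mathbb Q$, and
$$
x=Ay,\qquad v=By
$$
for integer matrices $A$ and $B$. Put $D:=B-\pi_{\rm ref}A$.

**Lemma S2 (The Ax–Schanuel bound is attained).** *The functions $\beta,\omega_1,\dots,\omega_k$ are algebraically independent. Moreover, $\mathcal N=\operatorname{range}D$ and $\operatorname{td}(e^y)=N-k$.*

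*Proof.* Since $w=Dy$, we have $\mathcal N\subseteq\operatorname{range}D$, and hence $k\le\operatorname{rank}D$.

By (S2) and $v=\pi_{\rm ref}x+w$, each coordinate of $x$ and $v$ is a real linear combination of $\beta,\omega_1,\dots,\omega_k$. The same is then true of each $y_i$, so
$$
\operatorname{td}(y)\le\operatorname{td}(\beta,\omega)\le k+1. \tag{S3}
$$

Next consider the field $\mathbb R(e^y)$. Its space of Kähler differentials over $\mathbb R$ has dimension $\operatorname{td}(e^y)$ and is spanned by $\eta_i:=e^{-y_i}\,\mathrm d(e^{y_i})$. In the relations
$$
e^{v(s)}=\sum_a\pi_{\rm ref}(a\mid s)e^{x(s,a)},
$$
every exponential is a Laurent monomial in $e^{y_1},\dots,e^{y_N}$. Applying $\mathrm d$ and dividing by $e^{v(s)}$ gives
$$
(B-\pi_{1,x}A)\eta=0 .
$$
The entries of this matrix lie in $\mathbb R(e^y)$. They are also power series, and at $\beta=0$ the matrix equals $D$. Its rank is therefore at least $\operatorname{rank}D$, which gives
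$$
\operatorname{td}(e^y)\le N-\operatorname{rank}D\le N-k. \tag{S4}
$$

The Ax–Schanuel theorem gives $N+1\le\operatorname{td}(y)+\operatorname{td}(e^y)$. Hence every inequality in (S3) and (S4) is an equality, and the three claims follow. ∎

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (i) Let $p$ be a polynomial that does not vanish identically on $\mathcal H$. By Lemma S1, $\tilde p(t):=p(q+K\sum_it_ie_i)$ is a nonzero polynomial. By Lemma S2, the functions $\omega_i/\beta$ are algebraically independent. Therefore
$$
\beta\mapsto p(Q_{1/\beta}^\star)=\tilde p\bigl(\omega(\beta)/\beta\bigr)
$$
is analytic and not identically zero. It is definable through (S1), so it has finitely many positive zeros.

(ii) Among the polynomials that define $\mathcal F$, take those that do not vanish identically on $\mathcal H$. Let $E$ be the set of temperatures at which one of them vanishes at $Q_\tau^\star$. This set is finite by (i). If $\tau\notin E$, every defining polynomial has constant sign on a neighborhood of $Q_\tau^\star$ in $\mathcal H$. Membership in $\mathcal F$ is then constant on that neighborhood.

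(iii) Let $n:=\dim\operatorname{span}\mathcal H$. By Gaussian elimination, choose coordinates on this span in which $x_\beta$ has components $g_i(\beta)=\beta^{m_i}+O(\beta^{m_i+1})$, with $m_1<\dots<m_n$. For $l\le n$,
$$
\det\bigl[g_i(\beta c^{-j})\bigr]_{1\le i\le l,\;0\le j<l}
=\beta^{m_1+\dots+m_l}\bigl\{\det[c^{-jm_i}]+O(\beta)\bigr\}.
$$
The Vandermonde determinant on the right is nonzero. Each of these $n$ definable analytic functions therefore has finitely many positive zeros.

If $1/\tau_0$ avoids these zeros, the first $\min\{J+1,n\}$ scheduled functions are linearly independent. A space of dimension at most $J$ can contain them only if $n\le J$. In that case they span $\operatorname{span}\mathcal H$. ∎

*Proof of Theorem 2.* Choose states $s_1,\dots,s_m$ with distinct positive gaps, and let $a_i$ be the optimal action at $s_i$. Define
$$
\begin{aligned}
u_i(\beta)&:=v_\beta(s_i)-x_\beta(s_i,a_i)-\log\pi_{\rm ref}(a_i\mid s_i)\\
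&=\log\Bigl\{1+\sum_{a\ne a_i}\frac{\pi_{\rm ref}(a\mid s_i)}{\pi_{\rm ref}(a_i\mid s_i)}\,e^{x_\beta(s_i,a)-x_\beta(s_i,a_i)}\Bigr\}.
\end{aligned}
$$
By (1), $\|x_\beta-\beta Q_0^\star\|_\infty\le HL$. Hence $u_i(\beta)e^{\beta G(s_i)}$ stays between two positive constants as $\beta\to\infty$. The functions $\beta,1,u_1,\dots,u_m$ have distinct orders of growth, so they are linearly independent.

The affine map
$$
V\mapsto\bigl(V(s_i)-(r+\gamma PV)(s_i,a_i)\bigr)_{i\le m}
$$
sends $V_{1/\beta}^\star$ to the vector with entries $\{u_i(\beta)+\log\pi_{\rm ref}(a_i\mid s_i)\}/\beta$. A nontrivial affine relation among these entries, multiplied by $\beta$, would contradict the independence just shown. So $\operatorname{aff}\{V_\tau^\star:\tau>0\}$ has dimension at least $m$.

The map $V\mapsto r+\gamma PV$ sends this affine hull onto $\mathcal H$ and sends $\mathbb R^{\mathcal S}$ onto $\mathcal B$. This proves the codimension bound.

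Now assume Conditions C1 and C2, and let $\tau\notin E$ with $Q_\tau^\star\in\mathcal F$. By Theorem 1(ii), $\mathcal F$ contains the ball in $\mathcal B$ of some radius $\delta$ around $Q_\tau^\star$. If $\|Q-Q_\tau^\star\|_\infty\le\delta$, then $\mathcal T_\tau Q$ lies in this ball by contraction. A linear space that contains the ball contains all of $\mathcal B$. ∎

Under Condition C2, the proof shows that $|\mathcal S|+1$ of the vectors $V_\tau^\star$ are affinely independent. Given $\gamma$ and $\pi_{\rm ref}$, the corresponding functions $Q_\tau^\star=r+\gamma PV_\tau^\star$ therefore determine $r$ and $P$.

## B Closure under Policy Iteration

By definition, $\Psi$ maps the curve $x_\beta$ into $\mathcal N$. We show that it maps the entire span of the curve into $\mathcal N$.

**Lemma S3 (Transcendental discount factors).** *Suppose $\gamma$ is transcendental over the field generated over $\mathbb Q$ by the entries of $P$. Then*
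$$
\Psi(f)\in\mathcal N\qquad\text{for every }f\in\operatorname{span}\mathcal H. \tag{S5}
$$

*Proof.* Let $Y_x$ and $Y_v$ be the rational spans of the coordinates of $x$ and $v$, and let $l:=\dim Y_x$. Choose a basis $u=(u_1,\dots,u_n)$ of $Y_v$ whose first $m$ members are a basis of $Y_x\cap Y_v$. Then $N=l+n-m$.

*Step 1: $k\le n-m$.* There are rational matrices $C_1,C_2$ with $(u_1,\dots,u_m)^\top=C_1x$ and $v=C_2u$. By (S1),
$$
(u_1,\dots,u_m)^\top=\beta C_1r+\gamma C_1PC_2\,u .
$$
Let $M$ consist of the first $m$ columns of $C_1PC_2$. The polynomial $t\mapsto\det(I-tM)$ has constant term one and coefficients in the stated field, so it does not vanish at $\gamma$.

We can therefore express $u_1,\dots,u_m$ as real linear combinations of $\beta,u_{m+1},\dots,u_n$. These $n-m+1$ functions then span every coordinate of $v$, $x$ and $w$. Lemma S1 gives $k\le n-m$.

*Step 2: the exponentials are independent.* Let $\xi=(\xi_1,\dots,\xi_l)$ be a basis of the group generated by the coordinates of $x$. Write $x=A'\xi$ with $A'$ an integer matrix. Each $e^{v(s)}$ is a linear combination of the $e^{x(s,a)}$, so $\mathbb R(e^y)=\mathbb R(e^\xi)$. By Lemma S2 and Step 1,
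$$
\operatorname{td}(e^\xi)=N-k\ge l .
$$
Thus $e^{\xi_1},\dots,e^{\xi_l}$ are algebraically independent.

*Step 3: integer relations extend off the curve.* Let $b_1,b_2$ be integer vectors with $b_1^\top A+b_2^\top B=0$. The function
$$
t\mapsto\exp\{b_1^\top A't+b_2^\top\Lambda(A't)\}
$$
is a rational function of $e^{t_1},\dots,e^{t_l}$, and it equals one at $t=\xi$. By Step 2, it equals one identically. Hence $b_1^\top f+b_2^\top\Lambda(f)=0$ for every $f\in\operatorname{range}A'$.

The real solutions of $b_1^\top A+b_2^\top B=0$ are spanned by the integer ones. So for each such $f$, there is $t'\in\mathbb R^N$ with $(f,\Lambda(f))=(At',Bt')$. By Lemma S2, $\Psi(f)=Dt'\in\mathcal N$. Finally, $\operatorname{range}A'$ contains the Taylor coefficients of $x$, and hence contains $\operatorname{span}\mathcal H$. ∎

**Lemma S4 (Finitely many exceptions).** *Property (S5) holds for all but finitely many $\gamma\in(0,1)$.*

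*Proof.* Let $x^{(j)}(\gamma)$ and $w^{(j)}(\gamma)$ be the Taylor coefficients in $\beta$. We have $x^{(1)}=q$ and $w^{(1)}=0$. For $j\ge2$, the coefficient $w^{(j)}$ is a fixed polynomial in $x^{(1)},\dots,x^{(j-1)}$, and $x^{(j)}=Kw^{(j)}$. By induction, all these coefficients are rational functions of $\gamma$ with no poles in $(0,1)$.

Let $k^*:=\max_\gamma\dim\mathcal N_\gamma$. Choose $k^*$ coefficients $w^{(j_i)}$ that are independent at some $\gamma$. One of their maximal minors is a nonzero rational function, so they are independent outside a finite set $\Gamma$. By maximality of $k^*$, they form a basis of $\mathcal N_\gamma$ for every $\gamma\notin\Gamma$.

Fix real numbers $c_0,\dots,c_{k^*}$, and set
$$
f_\gamma:=c_0q_\gamma+K_\gamma\sum_ic_iw^{(j_i)}(\gamma).
$$
The Euclidean distance from $\Psi(f_\gamma)$ to $\mathcal N_\gamma$ is continuous outside $\Gamma$. By Lemma S3, it is zero for all but countably many $\gamma$, so it is zero for every $\gamma\notin\Gamma$. By Lemma S1, every element of $\operatorname{span}\mathcal H_\gamma$ has this form. ∎

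*Proof of Theorem 3.* Take $\gamma$ for which (S5) holds. Let $Q\in\operatorname{span}\mathcal H$ and $\tau>0$, and put $f:=Q/\tau$ and $\pi:=\pi_{\tau,Q}$. Differentiating (S5) at $f$ gives
$$
(\pi-\pi_{\rm ref})g\in\mathcal N\qquad\text{for every }g\in\operatorname{span}\mathcal H .
$$
It follows that $\mathrm{KL}_\pi=(\pi-\pi_{\rm ref})f-\Psi(f)\in\mathcal N$. Both memberships persist in the limit $\tau\downarrow0$.

The matrix
$$
Z:=I-K(\pi-\pi_{\rm ref})=(I-\gamma P\pi_{\rm ref})^{-1}(I-\gamma P\pi)
$$
is invertible and maps $K\mathcal N$ into itself. It is therefore a bijection of $K\mathcal N$. The equation that defines $Q_\sigma^\pi$ can be written as
$$
Z(Q_\sigma^\pi-q)=K\{(\pi-\pi_{\rm ref})q-\sigma\,\mathrm{KL}_\pi\}\in K\mathcal N .
$$
Hence $Q_\sigma^\pi\in q+K\mathcal N=\mathcal H$.

For minimality, run soft policy iteration at temperature $\tau$ from any starting point. After the first step, the iterates satisfy the policy improvement bounds $\mathcal T_\tau Q_j\le Q_{j+1}\le Q_\tau^\star$ (Geist et al., 2019), so they converge to $Q_\tau^\star$. Affine spaces are closed. Every nonempty invariant one therefore contains the path, and hence contains $\mathcal H$. ∎

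## C Approximation Bounds

### C.1 Holomorphic Continuation and the Upper Bound

In this subsection, $\mathcal S$ may be standard Borel, and functions are bounded and measurable.

**Lemma S5 (Continuation to complex temperatures).** *Let $\rho:=1/(1024HL)$ and $\tau>0$. There is a holomorphic map $u$ from $\{|\zeta|<\rho\}$ to the complex functions on $\mathcal S$, with $\|u(\zeta)\|_\infty\le1$, such that for real $\zeta$ and $\tau':=\tau/(1+\zeta)$,*
$$
Q_{\tau'}^\star=Q_\tau^\star+\tau'\gamma Pu(\zeta).
$$

*Proof.* Set $\beta:=1/\tau$ and $\pi:=\pi_{1,x_\beta}$, and let $\ell:=\log(\pi/\pi_{\rm ref})=x_\beta-v_\beta$. Let $M:=\gamma\pi P$ and $R:=\sum_{t\ge0}M^t$. Give the complex state functions the norm
$$
\|h\|_*:=\bigl\|R|h|\bigr\|_\infty,\qquad\text{so that}\qquad \|h\|_\infty\le\|h\|_*\le H\|h\|_\infty .
$$
To each $h$, associate $u:=Rh$ and $g(s,a):=\gamma(Pu)(s,a)-(Mu)(s)$. Then $\pi g=0$, $\|u\|_\infty\le\|h\|_*$ and $|g|\le2\|h\|_*$.

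*A variance bound.* Jensen's inequality and $Mu=u-h$ give
$$
\pi|g|^2=\pi|\gamma Pu|^2-|Mu|^2\le M|u|^2-|u-h|^2\le(M-I)|u|^2+2|u||h| .
$$
Apply $R$, and use $R(M-I)|u|^2=-|u|^2\le0$, to obtain
$$
\bigl\|\pi|g|^2\bigr\|_*\le2\|h\|_*^2. \tag{S6}
$$
No factor of $H$ appears here, which is the source of the sharp horizon dependence.

*A fixed point.* Let $\|h\|_*\le1/32$ and $|\zeta|\le\rho$. Use $\ell\le L$ where $\ell\ge0$, and $\pi=\pi_{\rm ref}e^\ell$ where $\ell<0$. Since $L\ge\log2$,
$$
\pi\bigl(|\ell|e^{|\zeta\ell|}\bigr)\le Le^{\rho L}+\sup_{t\ge0}te^{-(1-\rho)t}\le1.6L .
$$
Because $\pi g=0$ and $|g|\le1/16$,
$$
|\pi e^{\zeta\ell+g}-1|\le\pi|e^g-1-g|+\pi\bigl(|e^g||e^{\zeta\ell}-1|\bigr)\le\pi|g|^2+2\rho L\le\tfrac12 .
$$
So $\Phi_\zeta(h):=\log(\pi e^{\zeta\ell+g})$ is well defined and jointly holomorphic in $(\zeta,h)$. The inequality $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, together with (S6), gives
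$$
\|\Phi_\zeta(h)\|_*\le4\|h\|_*^2+4\rho HL\le1/128 .
$$
By Cauchy's estimate, $\Phi_\zeta$ is a $1/2$-contraction of the ball $\|h\|_*\le1/64$ into itself. Its iterates from zero converge uniformly in $\zeta$. The fixed point $h(\zeta)$ is therefore holomorphic, and it is real for real $\zeta$. Put $u(\zeta):=Rh(\zeta)$.

*Identification.* For real $\zeta$, let $x:=(1+\zeta)x_\beta+\gamma Pu$. Then
$$
\Lambda(x)=(1+\zeta)v_\beta+\log(\pi e^{\zeta\ell+\gamma Pu})=(1+\zeta)v_\beta+Mu+h=(1+\zeta)v_\beta+u .
$$
Thus $x$ solves (S1) at $(1+\zeta)\beta$. Multiplying by $\tau'$ proves the lemma. ∎

*Proof of Theorem 4(i).* Let $\tau_-:=\varepsilon/(2HL)$ and $\tau_+:=H^3/\varepsilon$. By (1), $Q_\tau^\star$ is within $\varepsilon/2$ of $Q_{\tau_-}^\star$ for $\tau\le\tau_-$.

Since $\|Q_\tau^\star\|_\infty\le H$, Hoeffding's lemma gives $0\le\tau\Psi(Q_\tau^\star/\tau)\le H^2/(2\tau)$. By (S2), $q\le Q_\tau^\star\le q+H^3/(2\tau)$. So $Q_\tau^\star$ is within $\varepsilon/2$ of $Q_{\tau_+}^\star$ for $\tau\ge\tau_+$.

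It remains to approximate the path to accuracy $\varepsilon/2$ on $[\tau_-,\tau_+]$. Cover this range by $O(HL\log(HL/\varepsilon))$ intervals of the form $\{\tau/(1+\zeta):0\le\zeta\le\rho/2\}$. On each interval, expand the map of Lemma S5 as $u(\zeta)=\sum_ju_j\zeta^j$. Cauchy's estimate gives $\|u_j\|_\infty\le\rho^{-j}$.

The span of $Q_\tau^\star,Pu_0,\dots,Pu_n$ therefore has error at most $\tau_+2^{-n}$ on that interval. Take $n=\lceil\log_2(2\tau_+/\varepsilon)\rceil$ and add the dimensions over all intervals. ∎

### C.2 The Lower Bound

*Proof of Theorem 4(ii).* In this proof, $\pi$ denotes the circle constant, and $\kappa_0$ is taken sufficiently large. Set
$$
\lambda:=\log(1/\varepsilon),\quad \Delta:=8\pi^2/\lambda\le1,\quad m:=\lfloor\lambda/8\rfloor,\quad n:=\lfloor\kappa/(4\Delta)\rfloor,\quad b_i:=\kappa/2+i\Delta .
$$

*Construction.* The MDP has a state $o$, and states $s_{ji}$ and $s_{ji}'$ for $0\le j<m$ and $-1\le i\le n$.

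- State $o$ is absorbing. Its actions earn $0$ and $-1$, with reference probabilities $e^{-L}$ and $1-e^{-L}$. The reference is uniform at all other states.
- At $s_{ji}$, action $0$ earns zero and terminates. Action $1$ earns $2^{-j}$, moves to $o$ with probability $b_i/\kappa$, and otherwise terminates.
- At $s_{ji}'$, both actions earn zero and lead to $s_{ji}$.

We have $v_\beta(o)=H\log\{e^{-L}+(1-e^{-L})e^{-\beta}\}$. Since $L\le\kappa/9$ and $H\le2\kappa$, every $\beta\ge\kappa/2$ satisfies
$$
0\le v_\beta(o)+HL\le He^{L-\beta}\le e^{-\kappa/8}\le\varepsilon .
$$
The function $\varphi(t):=\log\{(1+e^t)/2\}$ is 1-Lipschitz, so for these $\beta$,
$$
\bigl|(\beta/\gamma)\,Q_{1/\beta}^\star(s_{ji}',0)-\varphi(2^{-j}\beta-b_i)\bigr|\le\varepsilon. \tag{S7}
$$

*Reduction to a matrix.* Suppose a space of dimension $d$ approximates the path to accuracy $\varepsilon$. Let $\psi(t):=\varphi(t+\Delta)-2\varphi(t)+\varphi(t-\Delta)$, and define the $mn\times mn$ matrix
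$$
W_{(j,i),(j',i')}:=\psi(2^{j'-j}b_{i'}-b_i),\qquad 0\le j,j'<m,\quad0\le i,i'<n .
$$
Apply (S7) at $\beta=2^{j'}b_{i'}$, and take second differences in $i$. At these temperatures, $\beta/\gamma\le2^m\kappa\le\varepsilon^{-1/4}$. Hence $W$ is entrywise within $8\varepsilon^{3/4}$ of a matrix of rank at most $d$.

The $b_i$ that appear in $W$ lie in $[\kappa/2,3\kappa/4]$. If $j\ne j'$, the argument of $\psi$ therefore has absolute value at least $\kappa/8$. Since $0\le\psi(t)\le e^{1-|t|}$, these entries are at most $3\varepsilon$.

Let $W_0$ be the block-diagonal part of $W$. Using $11mn\le\kappa^3\le\varepsilon^{-3/8}$, we conclude that $W_0$ is within
$$
11mn\,\varepsilon^{3/4}\le\varepsilon^{3/8} \tag{S8}
$$
of a matrix of rank at most $d$, in operator norm.

*The diagonal blocks.* Each block is the symmetric Toeplitz matrix $[\psi((i'-i)\Delta)]$. The function $\psi$ is the convolution of the logistic density $\varphi''$ with $(\Delta-|t|)_+$. Its Fourier transform is
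$$
\widehat\psi(\omega)=\frac{4\sin^2(\omega\Delta/2)}{\omega^2}\cdot\frac{\pi\omega}{\sinh(\pi\omega)}\ge0 .
$$
By Poisson summation, the symbol of the block at $|\theta|\le\pi$ is
$$
\frac1\Delta\sum_{l\in\mathbb Z}\widehat\psi\Bigl(\frac{\theta+2\pi l}\Delta\Bigr)\ge\frac1\Delta\min_{|\omega|\le\pi/\Delta}\widehat\psi(\omega)=\frac4{\sinh(\pi^2/\Delta)}\ge8\varepsilon^{1/8}.
$$
Every eigenvalue of $W_0$ is therefore at least $8\varepsilon^{1/8}$, which exceeds the bound in (S8). Thus $d\ge mn$. Finally, $mn$ is at least a universal multiple of $\kappa\lambda^2$, and $\log(HL/\varepsilon)\le2\lambda$. ∎

### C.3 Approximate Bellman Completeness

The following proof embeds parities in the class and bounds their approximate rank, as in Klivans and Sherstov (2010).

*Proof of Proposition 5.* Action $0$ always earns zero and terminates. We identify a state function $u$ with the $Q$-function $(0,u)$, and let $r$ and $P$ refer to action $1$. Then $\mathcal T_0u=r+\gamma Pu_+$.

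The states are $o$, $b_1,\dots,b_n$, and $s_\sigma,s_\sigma'$ for $\sigma\in\{0,1\}^n$. The reward is $i/n$ at $b_i$ and one elsewhere. State $s_\sigma'$ moves to $s_\sigma$, state $s_\sigma$ moves to $b_i$ with probability $\sigma_i/n$, and $b_i$ moves to $o$. All remaining mass terminates.

Let $\mathcal F$ be as in the definition of $d_{\rm Bell}(\varepsilon)$, and define the norm
$$
\nu(u):=\max\{\|u\|_\infty,\ \operatorname{dist}_\infty(u,\mathcal F)/\varepsilon\}.
$$
Since $r=\mathcal T_00$, we have $\nu(r)\le1$. If $\nu(u)\le1/2$, then $u$ is within $\varepsilon/2$ of some $f\in\mathcal F$ with $\|f\|_\infty\le1$. So $\gamma Pu_+=\mathcal T_0u-r$ is within $5\varepsilon/2$ of $\mathcal F$. By homogeneity, $\nu(Pu_+)\le10\,\nu(u)$ for every $u$.

We apply this bound at each of three layers.

1. For $0\le t\le n+1$, the function $u_t:=nr-tPr$ equals $i-t$ at $b_i$ and has $\nu(u_t)=O(n)$.
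2. The function $f_j:=P\{(u_{j-1})_+-2(u_j)_++(u_{j+1})_+\}$ equals $\sigma_j/n$ at $s_\sigma$ and has $\nu(f_j)=O(n)$. For $\theta\in\{0,1\}^n$ and $|t|\le n$, the function $u_{\theta,t}:=n\sum_j\theta_jf_j-tr$ therefore equals $\theta^\top\sigma-t$ at $s_\sigma$ and has norm $O(n^3)$.
3. On $k\in\{0,\dots,n\}$, we can write $(-1)^k=\sum_{t=-1}^{n-1}c_t(k-t)_+$ with $|c_t|\le4$. So $\sum_tc_tP(u_{\theta,t})_+$ equals $(-1)^{\theta^\top\sigma}$ at $s_\sigma'$ and has norm $O(n^4)$.

Take $n=\lfloor c'\varepsilon^{-1/4}\rfloor$ for a small universal $c'>0$. The $2^n\times2^n$ Hadamard matrix is then entrywise within $1/2$ of a matrix of rank at most $d:=\dim\mathcal F$. All its singular values equal $2^{n/2}$. Comparing Frobenius norms gives $(2^n-d)2^n\le4^n/4$, that is, $d\ge\frac34\,2^n$.

The action gaps in this MDP are $(I-\gamma P)^{-1}r>0$. A generic decrease of the action-$1$ rewards by at most $\varepsilon$ makes the gaps distinct and keeps them positive. It changes $\mathcal T_0$ by at most $\varepsilon$. Applying the preceding argument with $2\varepsilon$ in place of $\varepsilon$ completes the proof. ∎
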